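# How Many Tasks Are Needed to Learn a Linear Representation? A Tight Bound That Exceeds the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a basic question of metalearning: how many randomly sampled classification tasks must a learner observe to find a $k$-dimensional linear representation of $\mathbb R^d$ that is nearly optimal for halfspace classifiers on future tasks? In the distribution-free agnostic model, the best known upper bound for excess error $\varepsilon$ was $\tilde O(dk^2/\varepsilon^4)$, while counting parameters suggests $k(d-k)/\varepsilon^2$. We show that the answer is
$$\Theta\!\left(\frac{k^2(d-k)+\log(1/\delta)}{\varepsilon^2}\right),$$
where $\delta$ is the failure probability. The upper bound uses $O(k/\varepsilon^2)$ examples per task, and the lower bound holds even with unlimited data from every observed task. The extra factor $k$ comes from a shattering phenomenon: by adapting its classifier, a task can read any of $\Omega(k)$ bits stored in a single parameter of the representation, at a constant gap in error.

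## 1 Introduction

Much of what we learn from one problem is a way of looking at the next. A radiologist trained on several diseases knows which features of a scan deserve attention before studying a new disease. A speech recognizer trained on many speakers can adapt to a new one by adjusting only its last layer. In both cases, past tasks supply a *representation*, and each new task needs only a simple rule on top of it.

We consider the standard linear model of this process. A task $\mathcal D$ is a distribution on examples $(x,y)\in\mathbb R^d\times\{0,1\}$, and tasks are drawn from an unknown meta-distribution $\mathcal P$. After collecting data from $n$ tasks, the learner outputs a linear map $B:\mathbb R^d\to\mathbb R^k$. A new task then fits its own halfspace, called the *head*, to the features $Bx$. The learner succeeds if the error of the best head, averaged over new tasks, is within $\varepsilon$ of what the best linear map achieves.

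Adding a task may mean recruiting another hospital or another speaker, which can cost far more than collecting additional examples. This leads to our question:

> **How many tasks are needed to learn a representation, when data within each task is plentiful?**

We call the answer the *task complexity*. Only the row space of $B$ matters, so a representation has $p=k(d-k)$ degrees of freedom. With a Lipschitz loss and bounded inputs and heads, discretizing the parameters shows that $\tilde O(p/\varepsilon^2)$ tasks suffice. For distribution-free classification, Aliakbarpour et al. (2024) asked how many tasks are needed and proved an upper bound of $\tilde O(dk^2/\varepsilon^4)$. This exceeds the parameter count in both $k$ and $1/\varepsilon$. To our knowledge, it was not known whether either excess is necessary.

### 1.1 Our Contributions

We determine the task complexity up to absolute constants, for all $2\le k<d$ (Theorem 4.1). The extra $1/\varepsilon^2$ and the logarithmic factors can be removed, and empirical risk minimization (ERM) is optimal (Theorem 4.2). The extra factor $k$ is necessary (Theorem 4.5). This lower bound is our main contribution. It holds for every algorithm that outputs a $k$-dimensional representation, even if some representation has error at most $1\%$ on every task.

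Our approach comes from the work of Dwork, Hu, and Shao (2025) on domain generalization. They treat entire distributions as the points to be shattered, and show that a class of VC dimension $v$ can shatter $\Theta(v\log(1/\alpha))$ distributions at error margin $\alpha$ in the worst case. Their upper bound replaces each distribution by a small dataset and counts behaviors. Their lower bound uses alternating labels to read $\log(1/\alpha)$ bits from one threshold.

We carry both ideas over to representations, where each distribution chooses its own head. The resulting *task shattering dimension* is $\Theta(pk\log(1/\alpha))$ (Theorem 5.1). Thus the dimensions of the representation and the head multiply. As a consequence, we also determine, up to logarithmic factors, how many tasks are needed to get low error on nearly every future task (Theorem 6.1).

For the lower bound, we store $\Omega(k)$ bits in each of $\Omega(p)$ entries of the representation. The head guesses the bits of one entry, and the task checks the guess. There are two obstacles. First, with an ordinary binary expansion, the head can fake any value by making one digit fractional, at a cost of only $O(1/k)$ in error. We use an error-correcting code over the reals to make cheating cost a constant. Second, the learner may output a representation that is not of the intended form. We add *anchor* tasks that make such outputs useless.

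### 1.2 Related Work

Baxter (2000) introduced the model of learning a hypothesis class from sampled tasks. Maurer, Pontil, and Romera-Paredes (2016) give bounds under norm and Lipschitz conditions. Balcan, Blum, and Vempala (2015), Du et al. (2021), and Tripuraneni, Jin, and Jordan (2021) study shared subspaces under assumptions on the inputs or the diversity of the tasks. We make no such assumptions.

The closest work is that of Aliakbarpour et al. (2024), whose model and ERM algorithm we use. Their main result concerns realizable tasks with very few examples each. Their agnostic bound applies Warren's theorem to the empirical errors of a representation, and our upper bound sharpens this approach. They also give an *improper* metalearner, which need not output a representation, using only $O(d)$ tasks with $\tilde O(k/\varepsilon^2)$ examples each. Our result shows that for $d\ge2k$, committing to a representation requires $\Theta(dk^2/\varepsilon^2)$ tasks. Y. Alon et al. (2024) obtain the optimal dependence on the number of tasks for finite families of classes in the realizable setting, with constants that depend on the family.

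Storing many bits in a real parameter is the bit-extraction method of Bartlett, Maiorov, and Meir (1998). Le, Nguyen, and Nguyen (2026) use an inner minimization to extract bits, and obtain a product lower bound on the pseudodimension of hyperparameter tuning; see also Nguyen and Nguyen (2026). The former construction designs a polynomial objective with a large constant. Our objective must be the classification error of a halfspace, and we need a gap that does not shrink with $k$. Sakaue and Oki (2024) encounter a similar factor $k$ between their upper and lower bounds for learning projections of linear programs.

Two of our tools come from other areas. Encoding a linear equation by two examples, and amplifying a violated equation by taking linear combinations, are ideas from hardness proofs for halfspaces (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Our code is a low-density parity-check code (Gallager, 1962), analyzed by the unique-neighbor argument (Sipser and Spielman, 1996).

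## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, use $\mathbb I[\cdot]$ for indicators, and let $\|\cdot\|$ be the Euclidean norm. A dataset is identified with its empirical distribution. Asymptotic notation hides absolute constants unless stated otherwise. We use four standard results, under the usual measurability conventions.

**Theorem 2.1** (VC uniform convergence; see Vershynin, 2018, Chapter 8). *Consider a class of classifiers of VC dimension $v\ge1$ and $m$ i.i.d. examples. The largest difference between empirical and true error has expectation $O(\sqrt{v/m})$. With probability at least $1-\delta$, it is $O(\sqrt{(v+\log(1/\delta))/m})$.*

**Theorem 2.2** (Dudley's entropy bound, with McDiarmid's inequality). *Let $\mathcal F$ be a class of $[0,1]$-valued functions and let $D\ge1$. Suppose that for every finitely supported distribution $\mu$ and every $\alpha\in(0,1]$, each $\alpha$-separated subset of $\mathcal F$ in $L_1(\mu)$ has size at most $(2/\alpha)^D$. Then, with probability at least $1-\delta$ over $n$ i.i.d. points, the empirical mean of every $f\in\mathcal F$ is within $O(\sqrt{(D+\log(1/\delta))/n})$ of its expectation.*

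The usual $L_2$ entropy condition follows from this one because $\|f-f'\|_{L_2}^2\le\|f-f'\|_{L_1}$.

**Theorem 2.3** (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1). *A list of $M\ge p$ polynomials of degree at most $k$ in $p$ real variables takes at most $(8ekM/p)^p$ sign vectors in $\{-,0,+\}^M$.*

For a distribution $R$ on $[N]\times\{0,1\}$ and a string $\beta\in\{0,1\}^N$, let $\mathrm{err}_R(\beta)=\Pr_{(\iota,y)\sim R}[\beta_\iota\ne y]$.

**Theorem 2.4** (PAC lower bounds; see Anthony and Bartlett, 1999, Chapter 5). *Let $\varepsilon,\delta\in(0,1/100)$. Suppose that for every $R$, a possibly randomized algorithm given $n$ examples from $R$ outputs, with probability at least $1-\delta$, a string whose error is within $\varepsilon$ of the minimum. Then $n=\Omega((N+\log(1/\delta))/\varepsilon^2)$. If $N\ge2$ and success is required only when the minimum error is zero, then $n=\Omega((N+\log(1/\delta))/\varepsilon)$.*

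## 3 Problem Setup for Metalearning

Fix integers $2\le k<d$ and put $p=k(d-k)$. Composing $B\in\mathbb R^{k\times d}$ with a halfspace gives a classifier $x\mapsto\mathbb I[\langle w,x\rangle\ge b]$, where $w$ lies in the row space of $B$. Enlarging the row space cannot increase the error of the best head. We may therefore define a *representation* to be a subspace $V\subseteq\mathbb R^d$ of dimension exactly $k$. Its errors on a task and on a meta-distribution are
$$\mathrm{err}_{\mathcal D}(V):=\inf_{w\in V,\ b\in\mathbb R}\ \Pr_{(x,y)\sim\mathcal D}\big[\mathbb I[\langle w,x\rangle\ge b]\ne y\big],\qquad \mathrm{err}_{\mathcal P}(V):=\mathbb E_{\mathcal D\sim\mathcal P}\,\mathrm{err}_{\mathcal D}(V).$$

**Definition 3.1** (Task complexity). A metalearner receives datasets $S_i\sim\mathcal D_i^m$ for i.i.d. tasks $\mathcal D_1,\dots,\mathcal D_n\sim\mathcal P$, and outputs a representation $\hat V$. It *$(\varepsilon,\delta)$-succeeds* on $\mathcal P$ if, with probability at least $1-\delta$,
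$$\mathrm{err}_{\mathcal P}(\hat V)\le\inf_V\mathrm{err}_{\mathcal P}(V)+\varepsilon.$$
The task complexity $n_{d,k}(\varepsilon,\delta)$ is the least $n$ such that, for some finite $m$, some metalearner $(\varepsilon,\delta)$-succeeds on every $\mathcal P$.

For a fixed $V$, the available classifiers have VC dimension $k+1$. Theorem 2.1 therefore gives an absolute constant $C_0$ such that for every $V$ and $\mathcal D$,
$$\mathbb E_{S\sim\mathcal D^m}\,|\mathrm{err}_S(V)-\mathrm{err}_{\mathcal D}(V)|\le C_0\sqrt{k/m}.\tag{1}$$

## 4 Characterizing the Task Complexity

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ such that for all $2\le k<d$, $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1/100)$,*
$$n_{d,k}(\varepsilon,\delta)=\Theta\!\left(\frac{k^2(d-k)+\log(1/\delta)}{\varepsilon^2}\right).$$
*The upper bound is attained with $m=O(k/\varepsilon^2)$ examples per task.*

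The theorem follows from Theorem 4.2 and from Theorem 4.5 with $\theta=1/8$.

### 4.1 Upper Bound

**ERM algorithm.** Given $S_1,\dots,S_n$, return any
$$\hat V\in\arg\min_V\ \sum_{i=1}^n\mathrm{err}_{S_i}(V).$$
A minimizer exists because the objective takes finitely many values.

**Theorem 4.2.** *For every $\mathcal P$, with probability at least $1-\delta$, ERM satisfies*
$$\mathrm{err}_{\mathcal P}(\hat V)-\inf_V\mathrm{err}_{\mathcal P}(V)=O\!\left(\sqrt{\frac{pk+\log(1/\delta)}{n}}+\sqrt{\frac km}\right).$$

Counting all behaviors of representations on the training data would give a bound that grows with $m$. We avoid this by counting separately at each scale $\alpha$, where a task can be replaced by $O(k/\alpha^2)$ examples. This combines the dataset argument of Dwork et al. (2025, Theorem 5.2) with the sampling argument of Dudley (1978).

**Lemma 4.3** (Packing). *Let $\mu$ be a finitely supported distribution over tasks and let $\alpha\in(0,1]$. Suppose $V_1,\dots,V_K$ satisfy*
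$$\mathbb E_{\mathcal D\sim\mu}|\mathrm{err}_{\mathcal D}(V_i)-\mathrm{err}_{\mathcal D}(V_j)|\ge\alpha\quad\text{for all }i\ne j.$$
*Then $\ln K=O(pk\log(2/\alpha))$.*

The proof uses the following count.

**Claim 4.4.** *Fix datasets $S_1,\dots,S_t$, each of size $m$. As $V$ varies, the vector $(\mathrm{err}_{S_i}(V))_{i\in[t]}$ takes at most*
$$2^{p+1}\left(8ek\left(1+\frac tp\binom{m+k+1}{k+1}\right)\right)^p$$
*values.*

*Proof.* Every $V$ is the row space of a matrix $B$ that has the identity in some $k$ columns. There are $\binom dk\le2^d\le2^{p+1}$ choices of these columns. Fix one choice, leaving $p$ free entries.

For a dataset with inputs $x_1,\dots,x_m$, form the matrix whose columns are $v_j=(Bx_j,1)$ for $j\in[m]$, together with the standard basis of $\mathbb R^{k+1}$. It has rank $k+1$. Its $\binom{m+k+1}{k+1}$ maximal minors are polynomials of degree at most $k$ in the free entries. We show that their signs determine which labelings the heads can produce, and hence determine the empirical error.

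A labeling $s\in\{\pm1\}^m$ is produced by a head exactly when some vector $a$ satisfies $s_j\langle a,v_j\rangle>0$ for all $j$. Here strictness is obtained by slightly lowering the bias. By Gordan's theorem, no such $a$ exists exactly when the vectors $s_jv_j$ have a nontrivial dependency with nonnegative coefficients. Such a dependency of minimal support is supported on a minimal linearly dependent set.

A set of columns is independent exactly when it extends to a basis. The signs of the maximal minors therefore determine the minimal dependent sets. By Cramer's rule, they also determine the coefficient signs of the dependency on each such set, up to a global sign. Thus they determine whether $s$ is produced.

Apply Theorem 2.3 to the minors of all $t$ datasets, padded with $p$ constant polynomials. ∎

*Proof of Lemma 4.3.* Assume $K\ge2$, and let $m=\lceil16C_0^2k/\alpha^2\rceil$. Draw $\mathcal D\sim\mu$ and then $S\sim\mathcal D^m$. By (1), for $i\ne j$,
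$$\mathbb E\,|\mathrm{err}_S(V_i)-\mathrm{err}_S(V_j)|\ge\alpha/2.$$
These two empirical errors therefore differ with probability at least $\alpha/2$.

Draw $t=\lceil(4/\alpha)\ln K\rceil$ such datasets independently. A given pair of representations has equal errors on all of them with probability at most $e^{-\alpha t/2}\le K^{-2}$. By a union bound, some choice of datasets gives $K$ distinct error vectors.

Put $\xi=(\ln K)/p$. We have $t/p\le(4/\alpha)(1+\xi)$ and
$$\binom{m+k+1}{k+1}\le\left(e+\frac{em}{k+1}\right)^{k+1}=(2/\alpha)^{O(k)}.$$
Taking logarithms in Claim 4.4 gives $\xi\le O(k\log(2/\alpha))+\ln(1+\xi)$. Since $\ln(1+\xi)\le1+\xi/2$, the lemma follows. ∎

*Proof of Theorem 4.2.* The datasets $S_1,\dots,S_n$ are i.i.d., and every dataset is itself a task. By Lemma 4.3, Theorem 2.2 applies to the functions $S\mapsto\mathrm{err}_S(V)$ with $D=O(pk)$. So, with probability at least $1-\delta$,
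$$\sup_V\left|\frac1n\sum_{i=1}^n\mathrm{err}_{S_i}(V)-\mathbb E\,\mathrm{err}_{S_1}(V)\right|=O\!\left(\sqrt{\frac{pk+\log(1/\delta)}n}\right).$$
By (1), $|\mathbb E\,\mathrm{err}_{S_1}(V)-\mathrm{err}_{\mathcal P}(V)|\le C_0\sqrt{k/m}$ for every $V$. The excess error of ERM is at most twice the sum of these two bounds. ∎

### 4.2 Lower Bound

The lower bound allows the learner to see each sampled distribution in full, so it applies for every $m$. It also allows the promise that one representation is accurate on all tasks.

**Theorem 4.5** (Lower bound). *Let $\theta\in(0,1/8]$, $\delta\in(0,1/100)$, and $0<\varepsilon\le10^{-11}\theta$. Consider an algorithm that is given $n$ i.i.d. tasks from $\mathcal P$ and outputs a representation. Suppose it $(\varepsilon,\delta)$-succeeds whenever some representation has error at most $\theta$ on every task in the support of $\mathcal P$. Then*
$$n=\Omega\!\left(\theta^2\cdot\frac{pk+\log(1/\delta)}{\varepsilon^2}\right).$$

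We have not optimized the numerical constants. The proof rests on a family of tasks on which every useful representation is dominated by one that encodes a string of $\Omega(pk)$ bits. We construct this family in Section 5. Throughout, $\rho:=10^{-8}$.

**Lemma 4.6** (Hard family). *Let $\theta\in(0,1/8]$ and let $q\ge2$ be a power of two. There exist an integer $N\ge(pk/45)\log_2q$, a gap $\Delta\in[\rho\theta/(2q),\,1/16]$, anchor tasks $\mathcal A_1,\dots,\mathcal A_{2k}$, query tasks $\mathcal Q_{\iota,y}$ for $(\iota,y)\in[N]\times\{0,1\}$, and representations $V_\beta$ for $\beta\in\{0,1\}^N$, with the following properties.*

1. *Each $V_\beta$ has error zero on every anchor, and $\mathrm{err}_{\mathcal Q_{\iota,y}}(V_\beta)=\theta-\Delta\,\mathbb I[\beta_\iota=y]$.*
2. *Every representation has error at least $\theta-\Delta$ on every query.*
3. *Call $V$ **regular** if it has error at most $1/8$ on at least $k$ anchors. For every regular $V$, there is a string $\beta(V)$ such that $\mathrm{err}_{\mathcal Q}(V)\ge\mathrm{err}_{\mathcal Q}(V_{\beta(V)})$ for every query $\mathcal Q$.*

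*Proof of Theorem 4.5.* Apply Lemma 4.6 with $q=2$. Given a distribution $R$ on $[N]\times\{0,1\}$, define $\mathcal P_R$ as follows. With probability $1/2$, choose a uniformly random anchor. Otherwise, draw $(\iota,y)\sim R$ and choose $\mathcal Q_{\iota,y}$.

Each $V_\beta$ has error at most $\theta$ on all these tasks, so the algorithm must succeed on $\mathcal P_R$. By property 1,
$$\mathrm{err}_{\mathcal P_R}(V_\beta)=\frac{\theta-\Delta+\Delta\,\mathrm{err}_R(\beta)}2\le\frac\theta2.\tag{2}$$

If $V$ is not regular, its error exceeds $1/8$ on more than half of the anchors. Property 2 then gives
$$\mathrm{err}_{\mathcal P_R}(V)\ge\frac{1/16+\theta-\Delta}{2}\ge\frac\theta2.$$
For such $V$, let $\beta(V)$ be the all-zero string. Together with property 3, this defines a map $V\mapsto\beta(V)$, independent of $R$, such that
$$\mathrm{err}_{\mathcal P_R}(V_{\beta(V)})\le\mathrm{err}_{\mathcal P_R}(V)\quad\text{for every $V$ and $R$.}\tag{3}$$

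Given $n$ examples from $R$, we can generate $n$ i.i.d. tasks from $\mathcal P_R$. Run the algorithm on them, and output $\beta(\hat V)$. By (2) and (3), whenever the algorithm succeeds,
$$\mathrm{err}_R(\beta(\hat V))-\min_\beta\mathrm{err}_R(\beta)\le\frac{2\varepsilon}\Delta\le\frac{8\varepsilon}{\rho\theta}<\frac1{100}.$$
Theorem 2.4, with accuracy $8\varepsilon/(\rho\theta)$ and $N\ge pk/45$, gives the bound. ∎

## 5 Relationship between Task Shattering Dimension and Parameter Count

The following definition adapts the domain shattering dimension of Dwork et al. (2025) to representations.

**Definition 5.1** (Task shattering dimension). A set $\mathcal S$ of tasks is *$\alpha$-shattered at $\tau$* if, for each $\mathcal E\subseteq\mathcal S$, some representation has error below $\tau-\alpha$ on every task in $\mathcal E$ and error above $\tau$ on every task in $\mathcal S\setminus\mathcal E$. We write $\mathrm{Tdim}(\tau,\alpha)$ for the largest size of such a set.

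If all distributions had to share one halfspace, the result of Dwork et al. would bound this dimension by $O(d\log(2/\alpha))$, which is $O(\log(2/\alpha))$ per parameter. Letting each task choose its head raises the contribution of each parameter by a factor $k$.

**Theorem 5.1.** *For all $\tau,\alpha\in(0,1)$,*
$$\mathrm{Tdim}(\tau,\alpha)=O(pk\log(2/\alpha)).$$
*Moreover, there is an absolute constant $\alpha_0>0$ such that for $\tau\le1/10$ and $\alpha\le\alpha_0\tau$,*
$$\mathrm{Tdim}(\tau,\alpha)=\Omega(pk\log(\tau/\alpha)).$$

*Proof.* Suppose $N$ tasks are shattered. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{0,1\}^N$. We can therefore greedily choose at least $e^{N/8}$ subsets with pairwise symmetric differences of size at least $N/4$. The corresponding representations are $\alpha/4$-separated under the uniform distribution on the tasks. Lemma 4.3 gives the upper bound.

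For the lower bound, apply Lemma 4.6 with $\theta=\tau+\alpha$, and with $q$ the largest power of two not exceeding $\rho\tau/(6\alpha)$. For small enough $\alpha_0$, we have $\theta\le1/8$, $\log_2q\ge45$, and $\log_2q=\Omega(\log(\tau/\alpha))$. Also $\Delta\ge3\alpha$, so
$$\theta>\tau\qquad\text{and}\qquad\theta-\Delta<\tau-\alpha.\tag{4}$$
By property 1, the tasks $\mathcal Q_{1,1},\dots,\mathcal Q_{N,1}$ are shattered. ∎

It remains to prove Lemma 4.6. We first show how a task can check a head, then construct the code, and finally assemble the family.

### 5.1 Tasks as Verifiers

A *test* consists of a vector $x\in\mathbb R^d$ and an interval $[l,l')$ with $0<l<l'$. A vector $w$ *passes* if $\langle w,x\rangle\in[l,l')$. A *verifier* $T$ is a finitely supported distribution over tests. Let $\mathrm{acc}_T(w)$ be the probability that $w$ passes, and let $\mathrm{acc}_T(V)=\max_{w\in V}\mathrm{acc}_T(w)$.

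**Lemma 5.2.** *For each verifier $T$, there is a task $\mathcal D$ such that $\mathrm{err}_{\mathcal D}(V)=(1-\mathrm{acc}_T(V))/2$ for every $V$.*

*Proof.* Draw a test from $T$, and output $(x/l,1)$ or $(x/l',0)$ with equal probability. A classifier $(w,b)$ is correct on the first example exactly when $\langle w,x\rangle\ge bl$. It is correct on the second exactly when $\langle w,x\rangle<bl'$.

If $b\le0$, these conditions cannot both hold, so the error is at least $1/2$. If $b>0$, rescale so that $b=1$. Then at least one condition holds, and both hold exactly when $w$ passes. The error is $(1-\mathrm{acc}_T(w))/2\le1/2$. Minimizing over $w\in V$ proves the lemma. ∎

We use two kinds of verifiers. Both depend on a tolerance $\eta\in(0,1)$, which will be chosen last.

**Linear checks.** Let $L:\mathbb R^d\to\mathbb R^s$ be linear, and let $Y$ be a nonempty finite set of nonzero vectors in $\mathbb R^s_{\ge0}$. For $t\in[2s]$, put $\varphi_t(v)=\sum_{j=1}^sv_jt^{j-1}$. The verifier $\mathrm{Lin}(L,Y)$ draws $t\in[2s]$ uniformly and tests whether
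$$\varphi_t(Lw)\in\Big[\min_{v\in Y}\varphi_t(v),\ \max_{v\in Y}\varphi_t(v)+\eta\Big).$$
The left endpoint is positive, so this is a valid test. If $Lw\in Y$, the verifier always accepts. Conversely,
$$\mathrm{acc}_{\mathrm{Lin}(L,Y)}(w)\ge\tfrac12\quad\Longrightarrow\quad\|Lw-v\|\le C_s(\eta+\operatorname{diam}Y)\ \text{ for all }v\in Y,\tag{5}$$
where $C_s$ depends only on $s$. Indeed, $|\varphi_t(Lw-v)|\le\eta+\|\varphi_t\|\operatorname{diam}Y$ then holds at $s$ distinct values of $t$. Inverting the corresponding Vandermonde matrix, which is one of finitely many, gives (5).

**Digit checks.** Let $z_\ell$ be a coordinate of $w$, and let $E\subseteq[q]$ be nonempty. The verifier $\mathrm{Dig}(\ell,E)$ draws $v\in E$ uniformly and tests whether $z_\ell\in[v,v+\eta)$. These intervals are disjoint. The acceptance probability is therefore $1/|E|$ if $z_\ell\in E+[0,\eta)$, and zero otherwise.

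The task associated with a digit check places alternating labels along a ray. It is a version of the odd–even construction of Dwork et al. (2025, Lemma 5.3).

### 5.2 A Code over the Reals

A cheating head may use arbitrary real coordinates. We therefore need a code with a small alphabet whose distance guarantee holds for all real vectors. For $v\in[q]$, let $\mathrm{bit}_h(v)$ be the $h$-th binary digit of $v-1$.

**Lemma 5.3.** *Let $r\ge1$ and let $q\ge2$ be a power of two. There exist a nonnegative integer matrix $H$ with $r$ columns (possibly with no rows), a nonnegative vector $\sigma$, and a set $I\subseteq[r]\times[\log_2q]$ with $|I|\ge(r/10)\log_2q$, such that:*

- *(a) Every nonzero real vector in $\ker H$ has at least $\rho r$ nonzero coordinates.*
- *(b) As $z$ ranges over $W:=\{z\in[q]^r:Hz=\sigma\}$, the vector $(\mathrm{bit}_h(z_\ell))_{(\ell,h)\in I}$ takes every value in $\{0,1\}^I$.*

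*Proof.* We first obtain (a) together with $|W|\ge q^{r/2}$. If $r<100$, take no rows. Then $W=[q]^r$, and (a) holds because $\rho r<1$.

Otherwise, let $M=\lfloor r/100\rfloor\ge r/200$. Choose the columns of $H$ independently, each as the sum of four independent uniformly random standard basis vectors of $\mathbb R^M$.

Suppose a kernel vector has support of size $s$, where $1\le s<\rho r$. Each row that meets these $s$ columns must meet at least two of them. Their $4s$ random choices therefore lie within $2s$ rows. The probability that this happens for some set of $s$ columns is at most
$$\binom rs\binom M{2s}\left(\frac{2s}M\right)^{4s}\le\left(\frac{4e^3rs}{M^2}\right)^s\le4^{-s}.$$
These probabilities sum to less than one, so some $H$ satisfies (a).

For $z\in[q]^r$, the vector $Hz$ has nonnegative integer entries with sum at most $4qr$. The number of such vectors is
$$\binom{4qr+M}M\le\big(e(800q+1)\big)^{r/100}\le q^{13r/100}\le q^{r/2}.$$
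Taking $\sigma$ to be the most frequent value of $Hz$ gives $|W|\ge q^{r/2}$.

Finally, view $W$ as a set of at least $2^{n'/2}$ binary strings of length $n'=r\log_2q$. Its VC dimension $v$ is at least one, and the Sauer–Shelah lemma gives $(en'/v)^v\ge2^{n'/2}$. The function $x\log_2(e/x)$ is increasing on $(0,1]$ and is below $1/2$ at $x=1/10$. Hence $v\ge n'/10$, and we let $I$ be a largest shattered set of positions. ∎

### 5.3 Proof of Lemma 4.6

Let $r=\lfloor k/2\rfloor$, and take $H,\sigma,I,W$ from Lemma 5.3. Write vectors of $\mathbb R^d$ as
$$w=(c,z,u)\in\mathbb R^{k-r}\times\mathbb R^r\times\mathbb R^{d-k}.$$
The block $c$ will select a column of a stored matrix, $u$ will contain a multiple of that column, and $z$ will be the head's guess of a codeword.

**The representations.** Define the set of near-codewords
$$Z:=\{\zeta\in\mathbb R^r:\ H\zeta=\sigma,\text{ and fewer than $\rho r$ coordinates of $\zeta$ lie outside }[q]\}.$$
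It contains $W$. It is finite, since by Lemma 5.3(a), an element is determined by its set of exceptional coordinates and its values on the others. By avoiding finitely many hyperplanes, we can choose $g\in\mathbb R_{>0}^r$ such that $\zeta\mapsto\langle g,\zeta\rangle$ is injective on $Z$.

Identify $[N]$ with $[k-r]\times[d-k]\times I$. Since $r(k-r)\ge2k^2/9$, we have $N\ge(pk/45)\log_2q$. Given $\beta\in\{0,1\}^N$, choose for each $(i,j)$ a codeword $z^{ij}\in W$ with
$$\mathrm{bit}_h(z^{ij}_\ell)=\beta_{(i,j,\ell,h)}\quad\text{for all }(\ell,h)\in I.$$
Let $A_\beta$ be the $(d-k)\times(k-r)$ matrix with entries $(A_\beta)_{ji}=\langle g,z^{ij}\rangle>0$, and set
$$V_\beta:=\{(c,z,A_\beta c):c\in\mathbb R^{k-r},\ z\in\mathbb R^r\}.$$
This subspace has dimension $k$.

**The anchors.** For $a\in[2k]$, let $\pi_a=(1,a,\dots,a^{k-1})$, and let $\pi_a'$ consist of its first $k-r$ coordinates. The $a$-th anchor verifier runs one of
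$$\mathrm{Lin}\big(w\mapsto(c,z),\ \{\pi_a\}\big)\qquad\text{and}\qquad\mathrm{Lin}\big(w\mapsto u,\ \{A_\beta\pi_a':\beta\in\{0,1\}^N\}\big),$$
each with probability $1/2$. Let $\mathcal A_a$ be its task from Lemma 5.2. The vector $(\pi_a,A_\beta\pi'_a)\in V_\beta$ always passes. So every $V_\beta$ has error zero on all anchors, and is regular.

In the rest of this subsection, constants in $O(\cdot)$ may depend on any part of the construction that has already been fixed. They never depend on $\eta$, on $V$, or on the vectors being tested. These constants do not affect $N$ or $\Delta$.

**Claim 5.4.** *There are $\kappa,\eta_0>0$ such that for all $\eta\le\eta_0$, every regular $V$ satisfies*
$$\|u\|\le\kappa\|(c,z)\|\quad\text{for all }(c,z,u)\in V.$$

*Proof.* By Lemma 5.2, for $k$ distinct values of $a$, the space $V$ contains a vector $w_a$ accepted by the $a$-th anchor verifier with probability at least $3/4$. Each of the two linear checks then accepts $w_a$ with probability at least $1/2$. By (5), the first $k$ coordinates of $w_a$ are within $O(\eta)$ of $\pi_a$, and its last block has norm $O(1)$.

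Any $k$ of the vectors $\pi_a$ form an invertible Vandermonde matrix. For small $\eta$, the first $k$ coordinates of the vectors $w_a$ therefore form an invertible matrix whose inverse has norm $O(1)$. Since $\dim V=k$, these vectors are a basis of $V$. Any $(c,z,u)\in V$ has coefficients of size $O(\|(c,z)\|)$ in this basis, so $\|u\|=O(\|(c,z)\|)$. ∎

**The queries.** Since $\langle g,\cdot\rangle$ is injective on the finite set $Z$, we can fix $\Lambda>0$ such that
$$\Lambda\,|\langle g,\zeta-\zeta'\rangle|\ge\kappa\|\zeta-\zeta'\|+1\quad\text{for all distinct }\zeta,\zeta'\in Z.\tag{6}$$
The anchors do not involve $\Lambda$, so this choice is not circular. Set
$$\nu:=\frac{2\theta}{1+\rho/2-1/q},\qquad\lambda:=1-\nu-\frac{\rho\nu}2,\qquad\Delta:=\frac{\rho\nu}{2q}.$$
Then $\theta\le\nu\le4\theta\le1/2$. It follows that $\Delta$ lies in the required range and that $\lambda/2\ge2\Delta$.

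For $\iota=(i,j,\ell,h)$ and $y\in\{0,1\}$, the verifier $T_{\iota,y}$ runs one of three checks.

- **Consistency,** with probability $\lambda$. Run $\mathrm{Lin}(L_j,\{(\Lambda e_i,\sigma,0)\})$, where $e_i$ is the $i$-th standard basis vector and
$$L_jw=(c,\ Hz,\ u_j-\Lambda\langle g,z\rangle).$$
- **Alphabet,** with probability $\nu$. Run $\mathrm{Dig}(\ell',[q])$ for a uniformly random $\ell'\in[r]$.
- **Readout,** with probability $\rho\nu/2$. Run $\mathrm{Dig}(\ell,\{v\in[q]:\mathrm{bit}_h(v)=y\})$.

Let $\mathcal Q_{\iota,y}$ be the task of $T_{\iota,y}$. The three checks contribute at most $\lambda$, $\nu/q$, and $2\Delta$ to the acceptance probability, respectively. Our choice of $\nu$ gives $\lambda+\nu/q=1-2\theta$. Thus no vector is accepted with probability above $1-2\theta+2\Delta$. By Lemma 5.2, this proves property 2.

The vector $(\Lambda e_i,z^{ij},\Lambda A_\beta e_i)\in V_\beta$ attains the first two contributions in full. It also attains the third when $\beta_\iota=y$. Hence
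$$\mathrm{err}_{\mathcal Q_{\iota,y}}(V_\beta)\le\theta-\Delta\,\mathbb I[\beta_\iota=y].\tag{7}$$

The next claim says that a regular representation must commit to an answer for each $\iota$.

**Claim 5.5.** *For sufficiently small $\eta$, no regular $V$ has error below $\theta$ on both $\mathcal Q_{\iota,0}$ and $\mathcal Q_{\iota,1}$, for any $\iota$.*

*Proof.* Let $\iota=(i,j,\ell,h)$, and suppose $w=(c,z,u)$ is accepted by $T_{\iota,y}$ with probability greater than $1-2\theta$. Then each check falls short of its maximum contribution by less than $2\Delta$. Let $J$ be the set of coordinates of $z$ whose values lie outside $[q]+[0,\eta)$. We draw three conclusions.

- The consistency check accepts with probability at least $1/2$, because $\lambda/2\ge2\Delta$. By (5),
$$c=\Lambda e_i+O(\eta),\qquad Hz=\sigma+O(\eta),\qquad u_j=\Lambda\langle g,z\rangle+O(\eta).\tag{8}$$
- The alphabet check falls short by $(\nu/q)|J|/r$. Since $2\Delta=\rho\nu/q$, we get $|J|<\rho r$.
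- The readout check accepts with positive probability. Thus $\ell\notin J$ and $\mathrm{bit}_h(\lfloor z_\ell\rfloor)=y$.

We now round $z$ to an element of $Z$. Put $\zeta_{\ell'}=\lfloor z_{\ell'}\rfloor\in[q]$ for $\ell'\notin J$. Writing $H_J$ for the columns of $H$ indexed by $J$, (8) gives
$$H_Jz_J=\sigma-H_{J^c}\zeta_{J^c}+O(\eta).$$
There are finitely many possible pairs $(J,\zeta_{J^c})$. For each pair, the vector $\sigma-H_{J^c}\zeta_{J^c}$ either lies in the column space of $H_J$ or has positive distance from it. For small enough $\eta$, the display excludes the second case. We can therefore choose $\zeta_J$ so that $H\zeta=\sigma$, and then $\zeta\in Z$. The map $H_J$ is injective by Lemma 5.3(a), so
$$\|z-\zeta\|=O(\eta)\qquad\text{and}\qquad\mathrm{bit}_h(\zeta_\ell)=y.\tag{9}$$

Suppose now that a regular $V$ has error below $\theta$ on both queries. By Lemma 5.2, it contains such a vector $w$ for $y=0$ and such a vector $w'$ for $y=1$. Their roundings $\zeta,\zeta'\in Z$ are distinct by (9). Apply Claim 5.4 to $w-w'\in V$. With (8) and (9), this gives
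$$\Lambda|\langle g,\zeta-\zeta'\rangle|\le|u_j-u_j'|+O(\eta)\le\kappa\|\zeta-\zeta'\|+O(\eta).$$
For small enough $\eta$, this contradicts (6). ∎

Fix $\eta$ small enough for both claims. For a regular $V$, let $\beta(V)_\iota$ be the unique $y$ with $\mathrm{err}_{\mathcal Q_{\iota,y}}(V)<\theta$, or $0$ if there is no such $y$. By property 2,
$$\mathrm{err}_{\mathcal Q_{\iota,y}}(V)\ge\theta-\Delta\,\mathbb I[\beta(V)_\iota=y].\tag{10}$$
Each $V_\beta$ is regular, and (7) shows that $\beta(V_\beta)=\beta$. So (10) makes (7) an equality, which completes property 1. Property 3 then follows from (10). ∎

## 6 Connection to Domain Generalization

Small average error can hide a sizable fraction of tasks on which a representation is useless. The domain generalization objective of Dwork et al. (2025) instead requires error at most $\tau$ on all but a $\gamma$ fraction of distributions. Our results also determine the cost of this guarantee for representations, and here the factor $\log(1/\alpha)$ in Theorem 5.1 appears.

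Say that $\mathcal P$ is *$(\tau,\alpha)$-feasible* if some $V^\star$ has $\mathrm{err}_{\mathcal D}(V^\star)\le\tau-\alpha$ almost surely. Write $\mathrm{Er}_{\mathcal P,\tau}(V)=\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(V)>\tau]$.

**Theorem 6.1.** *Let $0<\alpha\le\tau<1$ and $\delta\in(0,1/100)$.*

1. *Let $n\ge2$ and let $\mathcal P$ be $(\tau,\alpha)$-feasible. With $m=O((d+\log(n/\delta))/\alpha^2)$ examples per task, any $\hat V\in\arg\min_V\max_i\mathrm{err}_{S_i}(V)$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Er}_{\mathcal P,\tau}(\hat V)=O\!\left(\frac{pk\log(2/\alpha)\log^2n+\log(1/\delta)}n\right).$$
2. *Suppose $\tau\le1/10$, $\alpha\le\alpha_0\tau$, and $\gamma\in(0,1/200)$. Any algorithm that achieves $\mathrm{Er}_{\mathcal P,\tau}(\hat V)\le\gamma$ with probability at least $1-\delta$ on every $(\tau,\alpha)$-feasible $\mathcal P$ needs*
$$n=\Omega\!\left(\frac{pk\log(\tau/\alpha)+\log(1/\delta)}\gamma\right)$$
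*tasks, even if it sees each task in full.*

For the first part, we use the following result, which builds on N. Alon et al. (2021). The VC dimension of a class of functions into $\{0,1,\bot\}$ is the largest size of a set on which the class realizes every $\{0,1\}$-labeling.

**Lemma 6.2** (Dwork et al., 2025, Lemma 4.2). *Let $\mathcal F$ be such a class, with VC dimension at most $D$. Let $n\ge2$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$ over $n$ i.i.d. points, every $f\in\mathcal F$ that equals $0$ on all of them satisfies $\Pr[f=1]=O((D\log^2n+\log(1/\delta))/n)$.*

*Proof of Theorem 6.1.* Apply Theorem 2.1 to all halfspaces in $\mathbb R^d$, with a union bound over the tasks. With probability at least $1-\delta/2$, we have $|\mathrm{err}_{S_i}(V)-\mathrm{err}_{\mathcal D_i}(V)|<\alpha/4$ for all $i$ and $V$. On this event,
$$\max_i\mathrm{err}_{\mathcal D_i}(\hat V)<\max_i\mathrm{err}_{S_i}(V^\star)+\alpha/4<\tau-\alpha/2.$$
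Let $f_V(\mathcal D)$ be $0$ if $\mathrm{err}_{\mathcal D}(V)<\tau-\alpha/2$, be $1$ if $\mathrm{err}_{\mathcal D}(V)>\tau$, and be $\bot$ otherwise. This class has VC dimension $\mathrm{Tdim}(\tau,\alpha/2)$, and $f_{\hat V}$ equals $0$ on every training task. Theorem 5.1 and Lemma 6.2, with failure probability $\delta/2$, prove the first part.

For the second part, take the family used in the proof of Theorem 5.1. It has $N\ge2$ and $N=\Omega(pk\log(\tau/\alpha))$. Let $R$ be any distribution for which some $\beta^\star$ has $\mathrm{err}_R(\beta^\star)=0$, and define $\mathcal P_R$ as in Section 4.2. By (4), the representation $V_{\beta^\star}$ shows that $\mathcal P_R$ is $(\tau,\alpha)$-feasible.

A representation that is not regular has error above $1/8>\tau$ on tasks of total probability more than $1/4$. So a successful output $\hat V$ is regular. By (10), whenever $\beta(\hat V)_\iota\ne y$, its error on $\mathcal Q_{\iota,y}$ is at least $\theta>\tau$. Therefore $\mathrm{err}_R(\beta(\hat V))\le2\gamma$. Simulating tasks from examples as before, the realizable part of Theorem 2.4 gives the bound. ∎

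## 7 Discussion and Limitations

For distribution-free classification, the number of tasks needed to learn a linear representation is governed by the product of its parameter count and the dimension of the head. Several neighboring questions remain open.

**Exactly realizable tasks.** Our lower bound holds at every fixed positive noise level $\theta\le1/8$, but it vanishes as $\theta\to0$. The alphabet check uses label noise to create a nonconvex set of good heads. For realizable tasks, Theorem 6.1 with $\tau=\alpha=\varepsilon/2$ shows that $\tilde O(pk/\varepsilon)$ tasks suffice. We do not know whether the factor $k$ is necessary there.

**Larger output dimension.** The lower bound concerns proper metalearning, in which the output has dimension at most $k$. Claim 5.4 uses this restriction in an essential way. It would be useful to know how the task complexity changes when the learner may output, say, $2k$ features while competing with the best $k$.

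**Precision of the hard tasks.** The construction has a constant gap in classification error, but the geometric tolerance $\eta$ is very small. With bounded norms and a margin loss, discretization recovers the parameter count up to a logarithm of the inverse margin. Our result shows that some such regularity assumption is needed for parameter counting to be valid.

**Examples per task.** We attain the optimal number of tasks with $O(k/\varepsilon^2)$ examples from each. We do not determine the smallest number of examples per task that is compatible with this optimum.
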